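# Two Examples per Client Suffice to Unmix Tasks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federations in which every client samples from its own unknown mixture of $M$ shared tasks. Existing efficient methods for recovering the task experts need nearly pure clients, task labels, or strong assumptions on the inputs. We show that variation in the client mixtures can replace these resources. Suppose the mixtures vary in every direction of the simplex, each expert fits its own task well, and each task has some examples that no other expert fits. Then two examples per client suffice to recover the number of tasks, the experts, and a router. The running time is polynomial in $M$ and the dimension, and the bounded input distributions are arbitrary and may differ across tasks. This follows from a general theorem that constructs nearly unbiased task labels, which can be used with any bounded loss. For scalar responses we also remove all separation and noise assumptions, and learn $M$ predictors whose best prediction is within a factor $M$ of the oracle risk. Under the learning with errors assumption, these learning guarantees fail with one example per client, or without the condition on the mixtures.

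## 1 Introduction

Under *compound heterogeneity*, client $i$ samples from a mixture $\sum_m\alpha_{im}\mathcal P_m$ of shared tasks, and nobody observes which task produced an example (Marfoq et al., 2021; Salehi et al., 2026). Salehi et al. show that such clients benefit from one expert per task and an input-dependent router. Their recovery theorem needs a nearly pure client and a labeled public sample for every task. It also needs a known $M$ and, up to a perturbation, squared loss and a common feature covariance. The basic question is whether specialization can be learned efficiently from the mixed data alone.

The main obstacle is computational. With linear experts, the pooled data form a mixture of linear regressions. Polynomial time for that problem was reached only recently, for standard Gaussian inputs shared by all tasks (Diakonikolas and Kane, 2025; Cao et al., 2027). Routing, however, is useful precisely when tasks have *different* inputs. For arbitrary task-dependent inputs, we show that the pooled problem is cryptographically hard.

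Pooling discards the knowledge that two examples came from the same client. We prove that this knowledge makes the problem tractable. Pairs let us run least squares against a vector code of the hidden task, although the code is never observed. We repeat this regression, each time using products of the current predictions with a fixed feature map. Once the regression stops improving, a quadratic inequality forces its output to reveal the tasks.

Our contributions are the following.

- **Task labels without supervision.** We recover $M$ and nearly unbiased task labels in polynomial time (Theorem 1). No client needs to be nearly pure.
- **Distribution-free experts and routing.** We recover any number of linear experts and a softmax router under arbitrary bounded, task-dependent inputs (Theorem 2).
- **Prediction without identifiability.** We obtain a polynomial-time guarantee for list prediction with no separation or noise condition (Theorem 3).
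- **Computational limits.** Neither the second example nor the condition on the mixtures can be dropped (Theorem 4).

**Closest work.** Kong et al. (2020a) learn mixed regressions from single-task clients with Gaussian inputs, and Jain et al. (2023) allow task-dependent, hypercontractive inputs. Both need some clients with about $\sqrt M$ examples of one task. Kong et al. (2020b) reduce this number to polylogarithmic, in quasi-polynomial time and for Gaussian inputs. These methods tolerate more noise than Theorem 2, and the first two use far fewer samples. To our knowledge, ours is the first polynomial-time algorithm for many experts under arbitrary inputs with a constant number of examples per client, even when clients are pure. Appendix A gives further comparisons and credits the techniques we use.

## 2 Problem Formulation

Let $\mathcal P_1,\dots,\mathcal P_M$ be distributions on a space $\mathcal Z$, with $M\ge2$. Each client independently draws $\alpha\in\Delta^{M-1}$ from an unknown law. It then draws two independent examples $z,z'$ from $\sum_m\alpha_m\mathcal P_m$. The learner sees only $(z,z')$. Write $\tau$ for the hidden task of $z$, and put
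$$\pi=\mathbb E\alpha,\qquad \Gamma=\operatorname{Cov}(\alpha).$$
Expectations without a subscript refer to a fresh client. Unmarked norms are Euclidean or spectral.

**Assumption 1 (Diverse Mixtures).** For a known $\lambda>0$, we have $v^\top\Gamma v\ge\lambda\|v\|^2$ whenever $v\perp\mathbf 1$.

Qualitatively, the mixtures must not lie in a proper affine slice of the simplex. A symmetric Dirichlet law with parameter $c$ gives $\lambda=1/(M(Mc+1))$, and pure clients give $\lambda=\min_m\pi_m$. The uniform law on the points $(1-1/M)\mathbf 1/M+e_m/M$ gives $\lambda=M^{-3}$, although no client gives any task more than weight $2/M$. The assumption always implies $M\le1/\lambda$. A fixed federation with enough local data fits the model: choose a client at random and take two unused examples.

**Assumption 2 (Private Examples).** There is a known, efficiently computable map $\psi:\mathcal Z\to\mathbb R^d$ with $\|\psi\|\le1$. There are unknown *penalties* $\ell_m=\langle u_m,\psi\rangle\ge0$ with $\|u_m\|\le B$, where $B\ge1$, such that

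1. $\mathbb E\,\ell_\tau(z)\le\eta$;
2. $\mathcal P_m[\ell_j(z)\ge1\text{ for all }j\ne m]\ge\rho$ for every $m$.

The main example of a penalty is the scaled squared residual of a linear expert. Only a fraction $\rho$ of each task must be private, so tasks may overlap on most of their mass.

We count real arithmetic operations. Eigendecompositions and convex programs are needed only to inverse-polynomial accuracy, and we absorb their errors into the sampling errors.

## 3 A General Framework for Unmixing Client Data

We first recover task labels, then use them to learn experts and routers. We next treat unidentifiable experts and computational limits. All proofs are in Appendix B.

### 3.1 Recovery of Task Labels

Define $\eta_0(\epsilon)=10^{-7}\rho\lambda^6\epsilon^2$. Throughout, $\epsilon,\delta\in(0,1)$.

**Theorem 1 (Polynomial-Time Unmixing).** *Suppose Assumptions 1 and 2 hold with $\eta\le\eta_0(\epsilon)$. Given $\psi,B,\lambda,\rho,\epsilon,\delta$, Algorithm 1 uses*
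$$\operatorname{poly}\bigl(d,B,1/\lambda,1/\rho,1/\epsilon,\log(1/\delta)\bigr)$$
*clients and operations. With probability at least $1-\delta$, it outputs $M$ and a polynomial-time computable map $w:\mathcal Z\to\mathbb R^M$ with $\|w\|\le\operatorname{poly}(1/(\lambda\rho))$. After a permutation of its coordinates,*
$$\bigl\|\mathbb E[w(z')\mid z,\tau]-e_\tau\bigr\|_1\le\epsilon\qquad\text{almost surely}.\tag{1}$$

A client's second example thus supplies a nearly unbiased task label for its first. For every bounded function $f(z,m)$,
$$\Bigl|\mathbb E\sum\nolimits_m w_m(z')f(z,m)-\mathbb Ef(z,\tau)\Bigr|\le\epsilon\|f\|_\infty.\tag{2}$$
Any bounded loss or gradient that could be averaged over task-labeled data can therefore be estimated without labels. The model being trained need not be linear or related to the penalties. The threshold $\eta_0$ does not depend on $d$ or $B$.

The two impossibility theorems of Salehi et al. are consistent with this result. One concerns the names of the tasks, which remain ambiguous here. The other concerns estimators that see only locally optimal models.

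The penalties may also come from the inputs alone.

**Corollary 1 (Pairwise Separated Representations).** *Suppose Assumption 1 holds, and let $\phi:\mathcal Z\to\mathbb R^r$ be a known representation with $\|\phi\|\le1$. Suppose every pair of tasks has a unit direction along which their feature means differ by at least $\Delta$ and both standard deviations are at most $10^{-4}\lambda^{7/2}\epsilon\Delta$. Then the conclusion of Theorem 1 holds with complexity $\operatorname{poly}(r,1/\Delta,1/\lambda,1/\epsilon,\log(1/\delta))$.*

The separating directions are unknown. Nothing beyond boundedness is assumed in the other directions.

### 3.2 Expert Recovery and Routing

Now let $z=(x,y)$, with frozen features $\phi(x)\in\mathbb R^r$ and response $y\in\mathbb R^l$. Subtract any frozen backbone and assume $\|\phi(x)\|,\|y\|\le1$. Experts lie in $\Theta=\{\theta\in\mathbb R^{l\times r}:\|\theta\|_{\rm F}\le1\}$. Define
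$$\mathcal L_m(\theta)=\mathbb E_{\mathcal P_m}\|y-\theta\phi(x)\|^2,\qquad \mathrm{OPT}=\sum\nolimits_m\pi_m\min_\Theta\mathcal L_m.$$
Thus $\mathrm{OPT}$ is the risk of the best linear experts when the true task is revealed.

**Assumption 3 (Distinguishable Experts).** There are $\theta_1^*,\dots,\theta_M^*\in\Theta$ and known $\Delta,\rho\in(0,1]$ such that, for every $m$,
$$\mathcal P_m\bigl[\|y-\theta_j^*\phi(x)\|\ge\Delta\text{ for all }j\ne m\bigr]\ge\rho.$$

Write $\zeta=y-\theta_\tau^*\phi(x)$ for the noise. It need not be centered or independent of $x$. For $\Lambda\ge1$, let $\mathrm{CE}^*$ be the minimum of $\mathbb E[-\log\operatorname{softmax}(V\phi(x))_\tau]$ over matrices $V$ with row norms at most $\Lambda$. This is the cross-entropy of the best such router trained on true task labels.

**Theorem 2 (Distribution-Free Experts and Router).** *Suppose Assumptions 1 and 3 hold. Suppose also that, for a given integer $\nu\ge1$,*
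$$\mathbb E(\|\zeta\|/\Delta)^{2\nu}\le\eta_0\bigl(\lambda\epsilon/(40\Lambda)\bigr).\tag{3}$$
*Then $\operatorname{poly}\bigl(((r+l)/\Delta)^\nu,\Lambda,1/\lambda,1/\rho,1/\epsilon,\log(1/\delta)\bigr)$ clients and operations suffice to find $M$, experts $\hat\theta_m$, and a router $\hat V$. With probability at least $1-\delta$, after relabeling,*
$$\mathcal L_m(\hat\theta_m)\le\min_\Theta\mathcal L_m+\epsilon\quad\text{for every }m,$$
$$\mathbb E\Bigl\|y-\sum\nolimits_m\operatorname{softmax}(\hat V\phi(x))_m\,\hat\theta_m\phi(x)\Bigr\|^2\le\mathrm{OPT}+4\,\mathrm{CE}^*+\epsilon.$$

Without noise, $\nu=1$ gives a fully polynomial algorithm. The algorithm is also fully polynomial if $\|\zeta\|\le\Delta\,(\Delta/(r+l))^c$ for any fixed $c>0$. Indeed, take the least $\nu$ with $(\Delta/(r+l))^{2c\nu}\le\eta_0$, where $\eta_0$ is the right side of (3). Then $((r+l)/\Delta)^{\nu-1}\le\eta_0^{-1/(2c)}$. In this regime the error tends to zero at a fixed noise level. If only $\|\zeta\|\le\Delta/2$, a logarithmic $\nu$ gives quasi-polynomial time.

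### 3.3 Prediction without Identifiability

Without private examples, the experts may be unidentifiable. One can still ask for a short list of predictions that contains a good one, as in the min-loss formulation of Pal et al. (2022).

**Theorem 3 (List Prediction).** *Let $l=1$ and suppose only that Assumption 1 holds. Given any $K\ge M$, an algorithm uses $\operatorname{poly}(r,K,1/\lambda,1/\epsilon,\log(1/\delta))$ clients and operations. It outputs polynomial-time computable predictors $f_1,\dots,f_K$ such that, with probability at least $1-\delta$,*
$$\mathbb E\min_{j\le K}(y-f_j(x))^2\le K\cdot\mathrm{OPT}+\epsilon.$$

The predictors are the eigenvalues of a learned symmetric matrix that depends linearly on $\phi(x)$. They need not themselves be linear.

### 3.4 Two Computational Limits

Let $\chi$ be a rounded centered Gaussian of standard deviation $\sqrt n$, conditioned on $[-n,n]$.

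**Assumption 4 (Learning with Errors).** Let $Q\ge n^2$ be any polynomially bounded prime, and draw $s\sim\chi^n$. Consider samples $(u,\langle s,u\rangle+e\bmod Q)$, with $u$ uniform in $\mathbb Z_Q^n$ and $e\sim\chi$. No polynomial-time algorithm distinguishes them from uniform samples with constant advantage.

This standard assumption follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Applebaum et al., 2009).

**Theorem 4 (Necessity of Pairs and Diversity).** *Suppose Assumption 4 holds, and fix an integer $C\ge2$. Consider instances with $l=1$, $r\le M$, and $|\zeta|\le M^{-C}$ that satisfy Assumption 3 with $\rho=1$ and $\Delta=1/(2M^2)$. In either setting below, no $\operatorname{poly}(M)$-time learner can, on every instance, output with probability $2/3$ a list of $M$ polynomial-time computable predictors with $\mathbb E\min_j(y-f_j(x))^2\le M^{-7}$.*

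*(a) Assumption 1 holds with $\lambda=1/(2M)$, but each client supplies one example.*

*(b) Each client supplies unlimited examples, and $\Gamma$ has $M-M^{1/C}$ eigenvalues of size at least $1/(4M)$.*

For $C\ge5$, Theorem 3 solves the instances in (a) as soon as each client supplies a second example.

## 4 The Unmixing Algorithm

**Regression on unobserved labels.** Give task $m$ the code $a_m=\Gamma^{1/2}e_m/\pi_m$. The codes span $\mathbf 1^\perp$, which we embed isometrically in $\mathbb R^k$ for some $k\ge M-1$. Let $F$ be a bounded feature map, and let $X$ have rows $\mathbb E_{\mathcal P_m}F^\top$. Then
$$C_F:=\mathbb E[a_\tau F(z)^\top]=\Gamma^{1/2}X,\qquad \operatorname{Cov}(F(z),F(z'))=X^\top\Gamma X=C_F^\top C_F.\tag{4}$$
Pairs therefore determine $C_F$ up to an orthogonal transformation. This suffices to regress the codes on $F$.

**Why products of features suffice.** A prediction $p(z)$ of the code gives an estimate $q_j(z)$ of $\mathbf 1\{\tau=j\}$. This estimate is an unknown affine function of $p(z)$, and it may be negative. However, $q_j\ell_j$ is linear in the known features $(1,p)\otimes\psi$. If those features cannot improve the regression, then
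$$\mathbb E[q_j^2\ell_j]\approx\mathbb E[\mathbf 1\{\tau=j\}\,q_j\ell_j].$$
The right side is small, and the integrand on the left is nonnegative. Hence $q_j\approx0$ wherever $\ell_j\ge1$. On a private example of task $m$, this forces $p(z)\approx a_m$.

**Parameters.** Set
$$R=\sqrt{2/\lambda},\quad k=\lfloor1/\lambda\rfloor,\quad\mu=\frac{\rho}{R^2},\quad\gamma=\frac{\epsilon}{132R^3},\quad\beta=\frac{\mu\gamma^2}{12R^8B},$$
$$S^2=2R^2+1+n,\qquad T=\lceil4R^2S^2/\beta^2\rceil.$$
Here $n$ is the least positive integer with $n\ge(2/\mu)\log(4kT/\delta)$. It is polynomially bounded because $T$ grows linearly in $n$.

**Algorithm 1.** Every estimate uses fresh clients.

1. Set $p_0\equiv0\in\mathbb R^k$. For $t=0,\dots,T-1$:
   - Draw examples $z_{t,1},\dots,z_{t,n}$ and define $g_{t,i}(z)=\mathbf 1\{\|p_t(z)-p_t(z_{t,i})\|\le2\gamma\}$.
   - Form $F_t=\bigl(p_t,\ (1,p_t)\otimes\psi,\ g_{t,1},\dots,g_{t,n}\bigr)$.
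   - Compute the empirical second moment $\hat\Sigma$ of $F_t$ and the estimate $\hat C$ of $C_{F_t}$ from Lemma 2.
   - Let $W_t$ minimize $\operatorname{tr}(W\hat\Sigma W^\top)-2\langle W,\hat C\rangle$ over $\|W\|_{\rm F}\le\sqrt k+2$.
   - Let $p_{t+1}(z)$ be the projection of $W_tF_t(z)$ onto the ball of radius $R$.
2. Keep the indicators $g_{t,i}$ with empirical mean at least $\mu/3$. Apply Lemma 2 to them jointly to obtain estimates $\hat v_g$ of $v_g=\mathbb E[a_\tau g]/\mathbb Eg$.
3. Call $\hat v_g$ *exposed* if its distance from $\operatorname{conv}\{\hat v_{g'}:\|\hat v_{g'}-\hat v_g\|>30R^2\gamma\}$ exceeds $6\gamma$. The distance from the empty set is infinite. Choose a maximal $1/R$-separated set of exposed points, with indicators $g_1,\dots,g_{\hat M}$.
4. Put $h=(g_m/\mathbb Eg_m)_m$ and $O=\mathbb E[h(z')h(z)^\top]$. Output $\hat M$ and the plug-in estimate $w$ of $O^{-1}h$.

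Evaluating $p_t$ takes one pass through the preceding rounds, so all these functions are computable in polynomial time.

## 5 Conclusion and Future Work

Variation among client mixtures changes the complexity of learning specialized experts. A problem that is cryptographically hard on pooled data becomes solvable in polynomial time from two examples per client, under arbitrary bounded inputs.

Our polynomial bounds are large, and we make no claim of practical efficiency. Two theoretical questions remain. The first is whether expert recovery stays polynomial when the noise is a constant fraction of $\Delta$. The second is whether the existence of a linear router with a small margin can replace Assumption 2.

## Appendix A Related Work

**Mixed linear regression.** Li and Liang (2018) allow task-dependent Gaussian inputs at a cost exponential in $M$. For standard Gaussian inputs, Cao et al. (2027) obtain polynomial-time density estimation at every noise level and exact recovery without noise. These results need only one example per client. Theorem 4(a) shows that such results must restrict the inputs.

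**Identifiability from several mixtures.** Private regions are a known route to identifying nonparametric mixture components (Katz-Samuels et al., 2019). Pairs from a single component also suffice under an irreducibility condition (Vandermeulen and Scott, 2019). Roberts et al. (2022) and Bonnet-Guerrini et al. (2026) recover classes from the simplex formed by the posterior of the source given the input. That approach presupposes an accurate estimate of the posterior. Our contribution is to locate the private regions in polynomial time.

**Techniques.** Factoring a covariance between paired examples is standard in meta-learning and contrastive learning (Kong et al., 2020a; HaoChen et al., 2021). Repeated multiplication and compression appears in implicit moment methods (Liu and Li, 2022; Diakonikolas and Kane, 2025). Lemma 3 adapts the potential argument for multicalibration (Hébert-Johnson et al., 2018), with low-degree tests as in Gopalan et al. (2022). Step 3 of Algorithm 1 is the robust-loner rule of Arora et al. (2012). Step 4 follows the unbiased loss correction of Natarajan et al. (2013). The view of LWE samples as parallel layers appears in Bruna et al. (2021) and Tiegel (2023). As far as we know, the use of Lemma 4 for unmixing and the eigenvalue rounding in Theorem 3 are new.

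## Appendix B Theoretical Results and Proofs

All random variables whose means we estimate are polynomially bounded. By Hoeffding's inequality and a union bound, polynomially many fresh clients give any prescribed inverse-polynomial accuracy. We divide the failure probability among these estimates and condition on their success.

### B.1 Geometry and Estimation of the Codes

Let $\mathcal V\subseteq\mathbb R^k$ be the span of the codes. Write $v^\perp$ for the component of $v$ orthogonal to $\mathcal V$.

**Lemma 1 (Code simplex).** *Under Assumption 1, we have $2\le M\le R^2/2$, $\pi_m\ge R^{-2}$, and $\|a_m\|\le R$. There is an affine map $q(v)=\pi+Lv$ with $q(a_m)=e_m$ and $\mathbf 1^\top q\equiv1$ such that*
$$\|Lv\|_1\le R\|v\|,\qquad\|[\pi,L]\|\le R,\qquad v=\sum\nolimits_mq_m(v)a_m+v^\perp.\tag{5}$$

**Proof.** We have $(M-1)\lambda\le\operatorname{tr}\Gamma\le1-1/M$, so $M\le1/\lambda$. Since $\Gamma\mathbf 1=0$,
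$$\pi_m\ge\Gamma_{mm}\ge\lambda(1-1/M)\ge R^{-2}.$$
Hence $\|a_m\|^2=\Gamma_{mm}/\pi_m^2\le R^2$.

Let $D=\operatorname{diag}(\pi)-\pi\pi^\top$. Define $L=D\Gamma^{-1/2}$ on $\mathcal V\cong\mathbf 1^\perp$, and $L=0$ on $\mathcal V^\perp$. Since $D\mathbf 1=0$, we get $La_m=e_m-\pi$ and $\mathbf 1^\top L=0$. For every $u$,
$$\|Du\|_1=\sum\nolimits_m\pi_m|u_m-\pi^\top u|\le\Bigl(\sum\nolimits_m\pi_mu_m^2\Bigr)^{1/2}\le\|u\|.$$
Thus $\|Lv\|_1\le\lambda^{-1/2}\|v\|$ and $\|[\pi,L]\|^2\le1+1/\lambda\le R^2$.

Finally, $v\mapsto\sum_mq_m(v)a_m$ is linear because $\sum_m\pi_ma_m=0$. It fixes every code and vanishes on $\mathcal V^\perp$, so it is the projection onto $\mathcal V$. ∎

Equation (4) and Lemma 1 remain valid when an orthogonal map is applied to all the codes.

**Lemma 2 (Cross-moments from pairs).** *Let $F:\mathcal Z\to\mathbb R^{d'}$ satisfy $\|F\|\le S$. With $\operatorname{poly}(k,d',S,1/\xi,\log(1/\delta))$ clients and operations, one can compute $\hat C$ such that, with probability at least $1-\delta$, we have $\|\hat C-UC_F\|_{\rm F}\le\xi$ for some orthogonal $U$.*

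**Proof.** By (4), we can estimate $G=C_F^\top C_F$ to Frobenius error $\xi'=\xi^2/(2\sqrt{2k})$. Let $\hat G$ be a nearest positive semidefinite matrix of rank at most $k$ to this estimate. Then $\|\hat G-G\|_{\rm F}\le2\xi'$. The difference has rank at most $2k$, so its nuclear norm is at most $\xi^2$.

Factor $\hat G=\hat C^\top\hat C$ with $\hat C\in\mathbb R^{k\times d'}$. By polar decomposition,
$$\max_U\langle\hat C,UC_F\rangle=\|\hat CC_F^\top\|_*=\|\hat G^{1/2}G^{1/2}\|_*\ge\operatorname{tr}(\hat G^{1/2}G^{1/2}).$$
Therefore
$$\min_U\|\hat C-UC_F\|_{\rm F}^2\le\|\hat G^{1/2}-G^{1/2}\|_{\rm F}^2\le\|\hat G-G\|_*\le\xi^2.$$
The middle inequality holds for any two positive semidefinite matrices (Powers and Størmer, 1970). ∎

### B.2 A Stationary Round

Define the potential
$$\mathcal E(p)=\min_{U\text{ orthogonal}}\mathbb E\|p(z)-Ua_\tau\|^2.$$
Fix a minimizer $U_t$ for $p_t$ before the examples of round $t$ are drawn. Put $N_t=\mathbb E[(U_ta_\tau-p_t)F_t^\top]$.

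**Lemma 3 (Stationarity).** *Run Step 1 of Algorithm 1 with any $k\ge M-1$, $n\ge0$, and $\beta\in(0,1)$, and with the corresponding $S$ and $T$. Estimates of inverse-polynomial accuracy ensure that some round has $\|N_t\|_{\rm F}\le\beta$.*

**Proof.**

**Step 1. Exhibit an improvement.** We have $\|F_t\|\le S$ and $\|N_t\|_{\rm F}\le2RS$. Thus $W^\circ=[I_k,0]+N_t/S^2$ has Frobenius norm at most $\sqrt k+2$. Expanding the square gives
$$\mathbb E\|W^\circ F_t-U_ta_\tau\|^2=\mathcal E(p_t)-\frac{2\|N_t\|_{\rm F}^2}{S^2}+\frac{\mathbb E\|N_tF_t\|^2}{S^4}\le\mathcal E(p_t)-\frac{\|N_t\|_{\rm F}^2}{S^2}.$$

**Step 2. Compare with the computed regression.** Let $U$ be the orthogonal matrix supplied by Lemma 2. At inverse-polynomial accuracy, the empirical objective is within $\beta^2/(4S^2)$ of
$$\mathbb E\|WF_t-Ua_\tau\|^2-\mathbb E\|a_\tau\|^2$$
throughout the feasible ball. That ball contains $UU_t^\top W^\circ$. Projection onto the ball of radius $R$ cannot increase the distance to $Ua_\tau$. Consequently,
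$$\mathcal E(p_{t+1})\le\mathcal E(p_t)-\frac{\|N_t\|_{\rm F}^2}{S^2}+\frac{\beta^2}{2S^2}.$$

**Step 3. Sum over rounds.** If every round had $\|N_t\|_{\rm F}>\beta$, then $\mathcal E(p_T)\le R^2-T\beta^2/(2S^2)<0$, which is impossible. ∎

At such a round, absorb $U_t$ into the codes. Abbreviate $p=p_t(z)$ and $q_j=q_j(p)$.

**Lemma 4 (Penalties control the prediction).** *Let $\ell_j=\langle u_j,\psi\rangle\ge0$ with $\|u_j\|\le B$. At a round with $\|N_t\|_{\rm F}\le\beta$,*
$$\sum\nolimits_j\mathbb E[q_j^2\ell_j]\le\mathbb E\ell_\tau+R^4B\beta,\qquad\mathbb E\|p^\perp\|^2\le\sqrt k\,\beta.\tag{6}$$

**Proof.** Let $L_j$ be row $j$ of $L$. Then
$$\mathbf 1\{\tau=j\}-q_j=L_j(a_\tau-p),\qquad q_j\ell_j=\bigl\langle(\pi_j,L_j)\otimes u_j,\ (1,p)\otimes\psi\bigr\rangle.$$
The expectation of the product of these two quantities is a bilinear form in a block of $N_t$. By (5), its absolute value is at most $R^2B\beta$. Since $\ell_j\ge0$,
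$$\begin{aligned}\mathbb E[q_j^2\ell_j]&\le\mathbb E[\mathbf 1\{\tau=j\}q_j\ell_j]+R^2B\beta\\&\le\tfrac12\mathbb E[\mathbf 1\{\tau=j\}\ell_j]+\tfrac12\mathbb E[q_j^2\ell_j]+R^2B\beta.\end{aligned}$$
Rearrange, sum over $j$, and use $2M\le R^2$. This proves the first bound.

For the second, $a_\tau^\perp=0$ gives $\mathbb E\|p^\perp\|^2=-\mathbb E\langle(a_\tau-p)^\perp,p\rangle$. Up to sign, this is the inner product of the first block of $N_t$ with an orthogonal projection. That projection has Frobenius norm at most $\sqrt k$. ∎

### B.3 Recovery of Task Labels

**Proof of Theorem 1.**

**Step 1. Private examples concentrate at their codes.** Work at a stationary round. Let $E_m$ be the event that $\tau=m$ and $\ell_j(z)\ge1$ for all $j\ne m$. Its probability is at least $\rho\pi_m\ge\mu$. By (5),
$$p-a_m=\sum\nolimits_{j\ne m}q_j(a_j-a_m)+p^\perp,$$
and the two terms are orthogonal. On $E_m$, Cauchy–Schwarz therefore gives
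$$\|p-a_m\|^2\le4R^2M\sum\nolimits_{j\ne m}q_j^2\ell_j+\|p^\perp\|^2.$$
Using (6) and $\sqrt k\le R$, we obtain
$$\mathbb E[\mathbf 1_{E_m}\|p-a_m\|^2]\le2R^4\eta+3R^8B\beta\le\mu\gamma^2/2.$$
Here each of the two summands is at most $\mu\gamma^2/4$. For the first, this uses $\eta\le\eta_0(\epsilon)$, $R^{12}=64/\lambda^6$, and $8\cdot132^2\cdot64<10^7$. Markov's inequality now gives
$$\Pr[\|p-a_m\|\le\gamma]\ge\mu/2.\tag{7}$$

**Step 2. Find a nearly pure indicator for every task.** The sets $\{z:\|p_t(z)-U_ta_m\|\le\gamma\}$ are fixed before the centers $z_{t,i}$ are drawn. Except with probability $MTe^{-n\mu/2}\le\delta/4$, each such set of mass at least $\mu/2$ contains a center from its round.

By (7), the stationary round therefore has, for each $m$, an indicator $g$ with $\mathbb Eg\ge\mu/2$ and $\|p-a_m\|\le3\gamma$ on its support. Since $g$ is a coordinate of $F_t$, we have $\|\mathbb E[(a_\tau-p)g]\|\le\beta$. Hence
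$$\|v_g-a_m\|\le3\gamma+2\beta/\mu\le4\gamma.$$

Estimate all masses to within $\mu/12$. These indicators are then kept, and every kept indicator has mass at least $\mu/4$. Lemma 2 and sufficiently accurate mass estimates give $\|\hat v_g-v_g\|\le\gamma$ for all kept $g$, after one common rotation of the codes.

Each $v_g$ is a conditional mean of $a_\tau$. Thus every estimated point is within $\gamma$ of the code simplex, and every vertex is within $5\gamma$ of an estimated point.

**Step 3. Select one indicator per task.** Suppose $\hat v_g$ is farther than $30R^2\gamma+5\gamma$ from every vertex. The hull in its exposure test then contains a point within $5\gamma$ of each vertex. This hull is within $6\gamma$ of $\hat v_g$, so $\hat v_g$ is not exposed. Every exposed point is therefore within $32R^2\gamma<1/(4R)$ of a vertex.

Conversely, suppose $\|\hat v_g-a_m\|\le5\gamma$. Then $q_m(\hat v_g)\ge1-5R\gamma$. If $\|\hat v_{g'}-\hat v_g\|>30R^2\gamma$, then
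$$24R^2\gamma<\|v_{g'}-a_m\|\le2R\bigl(1-q_m(v_{g'})\bigr),$$
and so $q_m(\hat v_{g'})<1-11R\gamma$. Since $q_m$ is affine and $R$-Lipschitz, $\hat v_g$ is exposed.

By (5), distinct vertices are at least $2/R$ apart. Exposed points near the same vertex are thus less than $1/(2R)$ apart, while those near different vertices are more than $3/(2R)$ apart. The algorithm selects exactly one per vertex, so $\hat M=M$.

Relabel the selected indicators by their vertices, and set $b_{mj}=\Pr[\tau=j\mid g_m(z)=1]$. Row $m$ of $b$ equals $q(v_{g_m})$. Its $\ell_1$ distance from $e_m$ is at most $33R^3\gamma=\epsilon/4$. By the Neumann series in the maximum row-sum norm, every row of $b^{-1}-I$ has $\ell_1$ norm at most $\epsilon/3$.

**Step 4. Remove the client mixing.** Define
$$\Omega_{ij}=\frac{\mathbb E[\alpha_i\alpha_j]}{\pi_i\pi_j}=1+\langle a_i,a_j\rangle.$$
This is the Gram matrix of the vectors $(1,a_j)$. The matrix $[\pi,L]$ maps them to the standard basis, so $\Omega\succeq R^{-2}I$.

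Given $\tau=j$, the example $z'$ is independent of $z$ and comes from task $i$ with probability $\pi_i\Omega_{ij}$. Also $\pi_i\mathbb E_{\mathcal P_i}h_m=b_{mi}$. It follows that
$$\mathbb E[h(z')\mid z,\tau=j]=b\Omega e_j,\qquad O=b\Omega b^\top.$$
Hence $\mathbb E[O^{-1}h(z')\mid z,\tau=j]=b^{-\top}e_j$, which is within $\epsilon/3$ of $e_j$ in $\ell_1$.

Finally, $\|h\|\le4\sqrt M/\mu$ and $\|O^{-1}\|\le R^2\|b^{-1}\|_{\rm F}^2\le2MR^2$. Estimates of the masses and of $O$ to inverse-polynomial accuracy therefore give $\sup_z\|w(z)-O^{-1}h(z)\|_1\le\epsilon/2$. This proves (1) and the bound on $\|w\|$. ∎

**Proof of Corollary 1.** Let $\bar\phi_m$ be the feature means and $v_{mj}=v_{jm}$ the separating directions. Take
$$\psi=\tfrac12(1,\phi)^{\otimes2},\qquad\ell_m=\frac4{\Delta^2}\sum_{j\ne m}\langle v_{mj},\phi-\bar\phi_m\rangle^2,\qquad B=\frac{16}{\lambda\Delta^2}.$$
Then $\mathbb E_{\mathcal P_m}\ell_m\le4\cdot10^{-8}\lambda^6\epsilon^2$, so $\ell_m\le1$ with $\mathcal P_m$-probability at least $1/2$. On this event, $|\langle v_{mj},\phi-\bar\phi_m\rangle|\le\Delta/2$ for every $j\ne m$. The gap between the means then gives $\ell_j\ge1$. Theorem 1 applies with $\rho=1/2$. ∎

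### B.4 Expert Recovery and Routing

**Proof of Theorem 2.** Put $\epsilon'=\lambda\epsilon/(40\Lambda)$.

**Step 1. Construct the penalties.** Take
$$\psi=\bigl((y,\phi(x))/\sqrt2\bigr)^{\otimes2\nu},\qquad\ell_m=\bigl(\|y-\theta_m^*\phi(x)\|/\Delta\bigr)^{2\nu}.$$
The coefficient vector of $\ell_m$ is the $\nu$-th tensor power of $2\Delta^{-2}[I,-\theta_m^*]^\top[I,-\theta_m^*]$. This matrix has Frobenius norm at most $2(l+1)/\Delta^2$. We may therefore take $d,B\le((r+l)/\Delta)^{2\nu}$. By Assumption 3 and (3), Theorem 1 supplies $M$ and $w$ with accuracy $\epsilon'$.

**Step 2. Fit the experts.** Let $\hat\theta_m$ minimize the empirical mean of $w_m(z')\|y-\theta\phi(x)\|^2$ over $\Theta$. This quadratic may be indefinite, but minimizing a quadratic over a ball has an exact semidefinite relaxation (Boyd and Vandenberghe, 2004, Appendix B).

The squared loss is at most $4$. By (2), the population objective is within $4\epsilon'$ of $\pi_m\mathcal L_m$. It is determined by $(r+l)^2$ bounded moments, so the sampling error can be made at most $\epsilon'$ uniformly on $\Theta$. Since $\pi_m\ge\lambda/2$,
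$$\mathcal L_m(\hat\theta_m)-\min_\Theta\mathcal L_m\le10\epsilon'/\pi_m\le\epsilon/2.$$

**Step 3. Fit the router.** Over matrices with row norms at most $\Lambda$, minimize the empirical mean of the convex function
$$\log\sum\nolimits_me^{(V\phi(x))_m}-\langle w(z'),V\phi(x)\rangle.$$
By (2), its expectation is within $\Lambda\epsilon'$ of the true cross-entropy. The function has $Mr$ parameters, and its size and Lipschitz constant are polynomially bounded. A net argument therefore gives uniform sampling error $\epsilon'$ with polynomially many clients. The minimizer $\hat V$ has cross-entropy at most $\mathrm{CE}^*+4\Lambda\epsilon'$.

**Step 4. Bound the routed risk.** Write $\omega=\operatorname{softmax}(\hat V\phi(x))$. Convexity gives
$$\Bigl\|y-\sum\nolimits_m\omega_m\hat\theta_m\phi(x)\Bigr\|^2\le\|y-\hat\theta_\tau\phi(x)\|^2+4(1-\omega_\tau).$$
Use $1-\omega_\tau\le-\log\omega_\tau$ and take expectations. The result is at most $\mathrm{OPT}+\epsilon/2+4\,\mathrm{CE}^*+16\Lambda\epsilon'$, and $16\Lambda\epsilon'\le\epsilon/2$. ∎

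### B.5 List Prediction

**Proof of Theorem 3.** Let $\theta_m$ minimize $\mathcal L_m$ over $\Theta$. Take
$$\ell_m=(y-\theta_m\phi(x))^2,\qquad\psi=\tfrac12(y,\phi(x))^{\otimes2},\qquad B=4.$$
Then $\mathbb E\ell_\tau=\mathrm{OPT}\le1$. Run Step 1 of Algorithm 1 with $k=K-1$ and $n=0$. The parameters $\beta,\xi\in(0,1)$ are chosen below.

**Step 1. Define a convex program.** For each round put $\tilde p=(1,p_t(z))\in\mathbb R^K$. Optimize over symmetric $K\times K$ matrices $H,A_1,\dots,A_r$ of norm at most $R^2+1$, subject to $H\succeq e_1e_1^\top/K+\xi I$. With $A(x)=\sum_i\phi_i(x)A_i$, the objective is
$$J_t(H,A)=\mathbb E\bigl\|H^{-1/2}(yH-A(x))\tilde p\bigr\|^2.$$
It is convex because $(v,H)\mapsto v^\top H^{-1}v$ is jointly convex for $H\succ0$.

The objective is linear in the second moment of $(y,\phi(x))\otimes\tilde p$, with coefficients bounded by $\operatorname{poly}(R,1/\xi)$. We can thus estimate all the $J_t$ uniformly to within $\epsilon/(4K)$. Keep the round and solution with the smallest empirical objective.

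**Step 2. Exhibit a good solution.** At a stationary round, let $\tilde L=[\pi,L]$ and set
$$H=\tilde L^\top\tilde L+\xi I,\qquad A_i=\tilde L^\top\operatorname{diag}(\theta_{1,i},\dots,\theta_{M,i})\tilde L.$$
Since $\tilde L^\top\mathbf 1=e_1$, we have $\tilde L^\top\tilde L\succeq e_1e_1^\top/M$. Together with (5), this shows that the solution is feasible. Moreover,
$$(yH-A(x))\tilde p=\tilde L^\top\bigl((y-\theta_j\phi(x))q_j\bigr)_{j\le M}+\xi y\tilde p.$$
We have $\|H^{-1/2}\tilde L^\top\|\le1$ and $\|H^{-1/2}\|\le\xi^{-1/2}$. Lemma 4 then yields
$$J_t(H,A)^{1/2}\le(\mathrm{OPT}+4R^4\beta)^{1/2}+\bigl(\xi(1+R^2)\bigr)^{1/2}.$$
Inverse-polynomial choices of $\beta$ and $\xi$ give $J_t(H,A)\le\mathrm{OPT}+\epsilon/(2K)$. The solution kept in Step 1 therefore has population objective at most $\mathrm{OPT}+\epsilon/K$.

**Step 3. Round to eigenvalues.** For the kept solution, let $f_1(x)\le\dots\le f_K(x)$ be the eigenvalues of $Y(x)=H^{-1/2}A(x)H^{-1/2}$. They depend on $x$ alone. The vector $v=H^{1/2}\tilde p$ satisfies $\|v\|^2\ge1/K$. Since $Y(x)$ is symmetric,
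$$\frac1K\min_j(y-f_j(x))^2\le\|(yI-Y(x))v\|^2=\bigl\|H^{-1/2}(yH-A(x))\tilde p\bigr\|^2.$$
Taking expectations completes the proof. ∎

### B.6 Computational Limits

**Proof of Theorem 4.** Let $n$ be a sufficiently large LWE dimension. Put $J=n^2+1$ and $M_0=2J+1$. Take $M=M_0$ in case (a) and $M=M_0^C$ in case (b). Choose a prime $Q\in[M^C,2M^C]$.

**Step 1. Write LWE samples as linear tasks.** Represent a sample $(u,b)$ by integers in $[0,Q)$, and set
$$x=u/Q,\qquad\phi(x)=\frac{(x,1)}{\sqrt{n+1}},\qquad y=\frac{b}{QM^2}.$$
For integers $|j|\le M$, define $\theta_j^*=\sqrt{n+1}\,(s,-j)/M^2$. Since $\|s\|^2\le n^3\le M^2$, these experts lie in $\Theta$.

Assign the sample to the task $j$ determined by $\langle s,u\rangle+e=b+jQ$. Then $|j|\le J$. The residual of expert $j$ is $e/(QM^2)$, whose absolute value is at most $M^{-C}$. Every other expert has absolute residual at least $(1-n/Q)/M^2\ge1/(2M^2)$.

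**Step 2. Build the federations.** Call $(x,y)=(0,-j/M^2)$ the *filler* example of task $j$. It satisfies the same residual bounds and can be generated without knowing $s$. Let $\mathcal D$ produce a transformed LWE sample with probability $1/2$, and otherwise a filler with $j$ uniform in $\{-J,\dots,J\}$. Let $\mathcal P_j$ be its conditional law given task $j$. Every task has weight at least $1/(2M_0)$ in $\mathcal D$.

In case (a), take pure clients with these task weights. Assumption 1 holds with $\lambda=1/(2M)$, and one example from a fresh client has law $\mathcal D$.

In case (b), add $M'=M-M_0$ tasks $j=J+1,\dots,J+M'$, each concentrated on its filler. With probability $1/2$, a client has distribution $\mathcal D$. Otherwise it is pure for a uniformly chosen added task. The block of $\Gamma$ on the added tasks is
$$\frac{I}{2M'}-\frac{\mathbf 1\mathbf 1^\top}{4M'^2}\succeq\frac{I}{4M}.$$
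By interlacing, $\Gamma$ has $M'=M-M^{1/C}$ eigenvalues of size at least $1/(4M)$.

In both cases the learner's input can be generated from LWE samples. These samples account for at least $1/4$ of the pooled distribution.

**Step 3. Distinguish.** Run the supposed learner and its predictors under their polynomial time bounds, rejecting if a bound is exceeded. Transform one fresh challenge sample. Accept if $\min_j|y-f_j(x)|\le1/(8M^3)$.

For LWE samples, Markov's inequality gives acceptance probability at least $\frac23(1-256/M)\ge0.6$. For uniform samples, $b$ is independent of $x$ and of the predictors. The acceptance probability is then at most $M\bigl(1/(4M)+1/Q\bigr)\le1/3$. This contradicts Assumption 4. ∎
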